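\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\begin{document}

\title{Sampling Meets Interference:\\Randomized Multicasting within a Polylogarithmic Factor of Optimal in Every Known Radio Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multipoint-to-multipoint multicasting in synchronous undirected radio networks with known topology, unknown participants, unrestricted aggregation, and no collision detection. Let $\OPT$ be the length of a shortest schedule designed with full knowledge of the participant set. We give a randomized protocol that completes in $O(\OPT\log^8 n)$ slots with high probability, for every $n$-vertex network and every participant set. A vertex is told only whether it participates. Earlier guarantees depend on the number of participants or on the maximum degree, and they can be exponentially larger than $\OPT$. The protocol uses unrestricted local computation only to schedule the gathering of sets that it has already learned. A polynomial-time $\alpha$-approximation for that centralized problem gives $O(\alpha\OPT\log^8 n)$ slots with polynomial local computation. The proof shows how a schedule for a random sample can be used to collect the records of participants outside the sample. Two lower bounds delimit the result. A factor $\Omega(\log n)$ is necessary for completion with high probability. If the participants are known but vertices know neither the topology nor their neighbors, a factor $\Omega(\sqrt n/\log n)$ is necessary.
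\end{abstract}

\section{Introduction}
Multipoint-to-multipoint (M2M) multicasting asks $k$ participants in an $n$-vertex radio network $G$ to learn one another's records. Any vertex can serve as a relay. In the setting studied here the graph is known, but a participant does not know who else takes part. A planner who knew the participant set $S$ could compute a shortest transmission schedule for it. We call the length of that schedule $\OPT(G,S)$ and ask how much time is lost because $S$ is unknown.

Existing guarantees are expressed through $k$, the largest distance $d$ between participants, and the maximum degree $\Delta$. These parameters do not determine the optimum. Section~\ref{sec:lower} contains networks with $k=\Theta(\sqrt n)$ and $\Delta=\Theta(n)$ in which $O(\log n)$ slots suffice.

Approaching the optimum appears to require knowledge of $S$. Already for one-hop delivery to designated receivers, Xin~\cite{Xin26} shows that the optimal length is the chromatic number of a conflict graph. This number can be small even when every receiver has many active neighbors, and a good coloring depends on which senders are active. A leader could compute the coloring after learning $S$, but learning $S$ is itself a gathering problem. We break this circle by learning $S$ through random samples of increasing size. The resulting protocol takes $O(\OPT(G,S)\log^8 n)$ slots with high probability when packet size and local computation are unrestricted.

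\subsection{Multicasting with unknown participants}
G\k{a}sieniec, Kranakis, Pelc and Xin~\cite{GKPX06} solve known-topology M2M deterministically in $O(d\log^2n+k\polylog n)$ slots. Xin, Manne, Zhang and Wang~\cite{XMZW12} obtain $O(d\log^2n+k\log^3n/\log k)$. Chlebus, Kowalski and Radzik~\cite{CKR09} compare three levels of knowledge. With both $G$ and $S$ known, they give a schedule of length $O(d+k)$. With $G$, $k$ and $d$ known, they give a randomized $O((d+k+\log^2n)\log k)$ bound. They also give a randomized $(d+k)\polylog n$ bound without topology. Thus the three settings have the same worst-case randomized complexity in terms of $d$ and $k$, up to polylogarithmic factors. We compare the settings on each individual instance, where they behave differently.

A second group of bounds replaces $k$ by a measure of local density. Known-topology gossiping takes $O(D+\Delta\log n)$ slots in a network of diameter $D$~\cite{GPX07}. The work closest to ours is Xin~\cite{Xin26}. It obtains $(C-1)d+1$ slots from a distance-two coloring with $C$ colors, where necessarily $C>\Delta$. It also introduces the conflict graph mentioned above and bounds its chromatic number by $2b-1$ when receivers have degree at most $b$. We use its model and, in Lemma~\ref{lem:batch}, the sparsity argument behind that bound.

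\subsection{Optimality on individual instances}
Haeupler, Wajc and Zuzic~\cite{HWZ21} give algorithms for wired networks of known topology that are nearly optimal on every graph. Their benchmark is the worst-case running time of the best algorithm for that graph. In radio networks, Chang and Guan~\cite{CG26} relate the energy needed for aggregation to the minimum-degree spanning trees of the given graph. Our benchmark knows the actual participant set as well as the graph.

For one-hop requests in the SINR model, distributed random transmission comes within a polylogarithmic factor of the optimal schedule under suitable power assignments~\cite{KV10,HM11}. Those analyses bound the optimum from below by a measure of interference density. In a general graph, dense interference does not imply a long schedule.

\subsection{Sampling and short descriptions}
Our analysis draws on two established ideas. Kleitman and Winston~\cite{KW82} confine an independent set by naming only a few of its members. Goldreich, Goldwasser and Ron~\cite{GGR98} extend a coloring of a random sample to an approximate coloring of a dense graph, and Blais and Seth~\cite{BS23} connect these two approaches. Lemma~\ref{lem:coverage} is in this spirit and ends with an Occam-type union bound~\cite{BEHW87}. The second idea is to bound what a random sample misses by counting the ways of enlarging it, as in the work of Clarkson and Shor~\cite{CS89}. Lemma~\ref{lem:gap} is a statement of that kind. The new ingredient is a process to which both ideas apply along routes of arbitrary length, with no loss depending on that length.

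\subsection{Contributions and organization}
Our main result is Theorem~\ref{thm:main}. Its central step starts from two random samples $X$ and $Y$ of a set $Z$ of participants. A leader knows both samples but does not know $Z$. It computes a shortest gathering schedule for $X$ and then simulates a flood from $Y$ that avoids the receivers of this schedule. We call the simulation a \emph{rehearsal}.

The schedule influences the rehearsal through only $O(\log n)$ bits per member of $Y$, and the rehearsal leaves a route open for every member of the larger sample $X$. It therefore leaves routes open for about half of $Z$ or more. An unknown participant follows the rehearsal as if it belonged to $Y$ and stops when its presence would first make a difference. At that point it can reach a vertex from which the leader knows how to collect. We prove that the resulting routes can be run together with polylogarithmic delay per step. Repeating the step collects all of $Z$, which then supplies the samples for a larger set.

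Table~\ref{tab:bounds} compares the guarantees. Section~\ref{sec:tools} gives the communication primitives. Section~\ref{sec:rehearsal} defines the rehearsal, Section~\ref{sec:bounds} analyzes it, and Section~\ref{sec:protocol} assembles the protocol. Section~\ref{sec:lower} proves the lower bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.1}
\caption{Slot bounds for M2M with unrestricted aggregation. The last three rows are proved here.}\label{tab:bounds}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.25\linewidth}>{\raggedright\arraybackslash}p{.33\linewidth}>{\raggedright\arraybackslash}p{.36\linewidth}@{}}
\toprule
Known in advance & Bound & Type\\\midrule
$G$ and $S$ & $O(d+k)$ & Deterministic~\cite{CKR09}\\
$G$ and participant parameters & $O(d\log^2n+k\log^3n/\log k)$ & Deterministic~\cite{XMZW12}\\
$G$, $k$ and $d$ & $O((d+k+\log^2n)\log k)$ & Randomized~\cite{CKR09}\\
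Distance-two coloring & $(C-1)d+1$ & Deterministic~\cite{Xin26}\\\midrule
$G$ & $O(\OPT\log^8n)$ & Randomized; every instance\\
$G$ & $\Omega(\OPT\log n)$ & Some instance; failure probability $1/n$\\
$S$, but not $G$ or neighbors & $\Omega(\OPT\sqrt n/\log n)$ & Some instance; failure probability below $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Model and definitions}\label{sec:model}
The network is a connected undirected graph $G=(V,E)$ whose $n\ge2$ vertices are identified with $[n]$. We write $N[v]$ for the closed neighborhood of $v$ and put $N[A]=\bigcup_{v\in A}N[v]$. Vertices share a slot counter and have private random coins. In each slot a vertex transmits or listens. A vertex $v$ receives the packet of a neighbor $u$ exactly when $u$ is the only transmitter in $N[v]$. Collisions cannot be distinguished from silence. Packet size is unrestricted, and local computation takes no slots.

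Each member of a set $S\subseteq V$ of $k\ge2$ participants holds a record that includes its identifier. The largest distance between participants is $d$. Records move only by being copied into packets. The task is \emph{complete} when all participants hold all records; as in~\cite{Xin26}, completion does not require halting. Except in Theorem~\ref{thm:topology}, every vertex knows $G$ and whether it belongs to $S$, and has no other information about $S$. The set $S$ is fixed before any coins are tossed.

A \emph{schedule} is a sequence of sets of transmitters, each of which sends every record it holds. Let $\OPT=\OPT(G,S)$ be the least length of a schedule that completes the task. Every completed execution of a protocol yields such a schedule. Hence no protocol, even one designed for $S$, completes in fewer than $\OPT$ slots. Clearly $\OPT\ge d$.

A \emph{hop} is an ordered pair $(u,v)$ of adjacent vertices, with tail $u$ and head $v$. Hops $(u,v)$ and $(u',v')$ \emph{conflict} if $u'\in N[v]$ or $u\in N[v']$. Pairwise nonconflicting hops succeed in a common slot. Two hops conflict if and only if their reversals do.

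Logarithms have base two. Fix a constant $c\ge1$ and put $\theta=\ceil{\kappa\log n}$, where $\kappa$ is a sufficiently large constant depending on $c$. In particular, $\theta>\ceil{\log n}$ and $e^\theta\ge1+2n^3$. We call a probability \emph{negligible} if it is at most $(n\theta)^{O(1)}2^{-\theta}$, with an exponent independent of $\kappa$. The total failure probability will be negligible, and hence at most $n^{-c}$.

\section{Gatherings, ports, and sparse batches}\label{sec:tools}
We first put the optimal schedule into the form of a tree. We then give the three elementary tools from which all transmissions of the protocol are built.

\begin{definition}
A \emph{gathering} of $X\subseteq V$ with root $z$ and length $T$ is a tree in $G$, rooted at $z$ and containing $X$, in which every hop from a child to its parent has a slot in $[T]$. Slots increase strictly toward the root, and distinct hops with equal slots do not conflict.
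\end{definition}

Running a gathering for $T$ slots brings to $z$ everything held at any vertex of its tree. All these vertices lie within distance $T$ of $z$.

\begin{lemma}\label{lem:tree}
For every $z\in S$, every subset of $S$ has a gathering with root $z$ and length $\OPT$.
\end{lemma}
\begin{proof}
Fix an optimal schedule. Consider each vertex $u\ne z$ from which some sequence of successful hops, in increasing slots, leads to $z$. Let $\tau(u)$ be the latest slot in which such a sequence starts, and make the head of its first hop the parent of $u$. If this parent $v$ differs from $z$, the rest of the sequence shows that $\tau(v)>\tau(u)$. The parent pointers therefore form a tree, and the tree contains $S$. Two tree hops with the same slot have different tails and both succeed in that slot, so they do not conflict.
\end{proof}

A \emph{scheduler} is a deterministic rule that maps $(G,z,X)$ to a gathering of $X$ with root $z$. It is \emph{$\alpha$-approximate} if its length is always at most $\alpha$ times the least possible. Exhaustive search gives $\alpha=1$. We may assume that the length never exceeds $n-1$, since a spanning tree in postorder achieves this.

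The next lemma is the isolation principle used for radio broadcasting in~\cite{BGI92,CW91}. We also apply it in the opposite direction, to assign receivers to senders.

\begin{lemma}\label{lem:ports}
For every $Q\subseteq V$ one can compute in polynomial time sets $Q^1,\ldots,Q^h\subseteq Q$, with $h=O(\theta^2)$, such that every $u\in N[Q]$ has $|N[u]\cap Q^a|=1$ for some $a$.
\end{lemma}
\begin{proof}
Let $m=|N[u]\cap Q|\ge1$. Some $i\in[\theta]$ satisfies $1/4<m2^{-i}\le1/2$. Keeping each member of $Q$ independently with probability $2^{-i}$ leaves exactly one in $N[u]$ with probability at least $m2^{-i}(1-m2^{-i})\ge1/8$. Thus some $i$ and some subset handle a fraction $1/(8\theta)$ of any given set of vertices in $N[Q]$. Such a subset is found by conditional expectations. Repeat $8\theta^2$ times on the unhandled vertices.
\end{proof}

The least such $a$ is the \emph{class} of $u$, and the unique vertex $\rho(u)\in N[u]\cap Q^a$ is its \emph{port}. If $u$ and $u'$ have the same class $a$ and $u'\in N[\rho(u)]$, then $\rho(u)\in N[u']\cap Q^a$. Consequently,
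\begin{equation}\label{eq:ports}
\text{hops $(u,\rho(u))$ and $(u',\rho(u'))$ of one class conflict only if $\rho(u)=\rho(u')$.}
\end{equation}

\begin{lemma}\label{lem:leader}
Let $T<2n$ be a common parameter. A single vertex can announce a packet to all vertices within distance $T$ in $O(T\theta^2)$ slots. If $T\ge d$, the participants can elect their largest member as leader in $O(T\theta^3)$ slots, with negligible failure probability.
\end{lemma}
\begin{proof}
For an announcement, apply Lemma~\ref{lem:ports} to each breadth-first layer around the origin and let the sets $Q^a$ transmit in turn. Every vertex of the next layer receives the packet. The packet names its origin, so informed vertices can compute these sets.

For the election, use binary search on identifiers, as in~\cite{CGR02}. For each bit, starting with the most significant, the remaining candidates with value one start a signal. Candidates with value zero withdraw if they hear it. To spread the signal, informed vertices cycle through the transmission probabilities $2^{-1},\ldots,2^{-\theta}$. By the calculation in Lemma~\ref{lem:ports}, a vertex with an informed neighbor remains uninformed after $8\theta$ cycles with probability at most $e^{-\theta}$. Thus $8\theta T$ cycles per bit suffice.
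\end{proof}

A \emph{batch} is a collection of at most $n$ tasks. Each task consists of a hop and a packet held by its tail, and only the tail needs to know the task. Different tasks may use the same hop, in which case they conflict. The batch is \emph{$b$-sparse} if, for every $m$, any $m$ of its tasks contain at most $bm$ conflicting pairs. This holds whenever each head $v$ has at most $b$ tasks with tails in $N[v]$. Sparsity is preserved when all hops are reversed.

\begin{lemma}\label{lem:batch}
Given a common integer $b\ge1$, a $b$-sparse batch can be delivered in $64b\theta$ slots with negligible failure probability.
\end{lemma}
\begin{proof}
Use pairs of slots, with acknowledgments as in~\cite{BII93}. Each unfinished task is selected independently with probability $1/(8b)$. A vertex that is the tail of exactly one selected task sends its packet, addressed to the head. In the second slot, every vertex that received a packet addressed to it replies. A replying neighbor of a sender $u$ must have heard $u$, so it is the addressee of $u$. Hence every reply is received, and the delivered tasks are withdrawn.

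At least half of the unfinished tasks conflict with at most $4b$ others. Each of these is selected, with no conflicting task selected, with probability at least $1/(16b)$. The expected number of unfinished tasks thus falls by a factor $1-1/(32b)$ per pair of slots. After $32b\theta$ pairs it is at most $ne^{-\theta}$.
\end{proof}

\section{Rehearsing on a sample}\label{sec:rehearsal}
This section describes a deterministic computation and involves no transmissions. Fix a gathering $\mathcal T$ with root $z$ and length $T<2n$. Let $Q_\tau$ be the set of heads of its hops in slot $\tau$. Each $v\in Q_\tau$ is the head of exactly one such hop, whose tail we call the \emph{sender} of $v$ in slot $\tau$. Since these hops do not conflict,
\begin{equation}\label{eq:private}
N[u]\cap Q_\tau=\{v\}\qquad\text{for every hop $(u,v)$ of $\mathcal T$ in slot $\tau$.}
\end{equation}
Lemma~\ref{lem:ports} gives each $u\in N[Q_\tau]$ a class and a port $\rho_\tau(u)\in Q_\tau$.

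\begin{definition}\label{def:rehearsal}
In the \emph{rehearsal} of a set $Y\subseteq V$, every $y\in Y$ is initially \emph{live} and has the \emph{region} $R_y=\{y\}$. Each phase $\tau=1,\ldots,T$ has two steps.

\emph{Port step.} Start with an empty set $P_\tau$ of \emph{closed} ports, and consider the live members in increasing order. If $R_y$ intersects $N[Q_\tau]\setminus N[P_\tau]$, let $u$ be the least vertex in the intersection. Then $y$ \emph{exits} from $u$ through $\rho_\tau(u)$: it ceases to be live, and $\rho_\tau(u)$ is added to $P_\tau$.

\emph{Spreading step.} Every $y$ that is live at the start of this step \emph{covers} the set
\[
N\bigl[R_y\setminus N[P_\tau]\bigr],
\]
which is evaluated at that time and stays fixed during the step. Consider the vertices $v\in V$ in increasing order. At the turn of $v$, let $\ell(v)$ count the members covering $v$ that are still live, and let $r(v)$ count those that are no longer live. If $\ell(v)>2\theta$ or $r(v)>2\theta$, then $v$ is \emph{jammed} in phase $\tau$ and nothing changes. Otherwise the live members covering $v$ add $v$ to their regions and \emph{meet} one another. Each of them that has now met at least $\theta$ distinct other members, over all phases, \emph{retires} and ceases to be live.
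\end{definition}

Outside the port step, $P_\tau$ denotes its final value. A vertex that is not jammed is covered by at most $4\theta$ members of $Y$. Retirement will prevent one member from attracting too much traffic. Keeping $\ell(v)$ and $r(v)$ separate makes Lemma~\ref{lem:insert} possible.

\begin{lemma}\label{lem:clear}
No vertex of $Q_\tau$ is jammed in phase $\tau$.
\end{lemma}
\begin{proof}
A member $y$ that survives the port step has $R_y\cap N[Q_\tau]\subseteq N[P_\tau]$. Thus $R_y\setminus N[P_\tau]$ is disjoint from $N[Q_\tau]$, and $y$ covers no vertex of $Q_\tau$.
\end{proof}

A vertex outside $Y$ finds its route by following the rehearsal without influencing it.

\begin{definition}\label{def:follower}
A \emph{follower} is a vertex $s\notin Y$. It starts with $R_s=\{s\}$ and proceeds as follows until it \emph{stops}.

In the port step, $s$ is considered at its place in the identifier order. If $R_s$ intersects the current set $N[Q_\tau]\setminus N[P_\tau]$, then $s$ stops and \emph{exits} from the least vertex $u$ of the intersection through $\rho_\tau(u)$. It does not close the port.

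In the spreading step, $s$ covers $N[R_s\setminus N[P_\tau]]$, evaluated at the start of the step. At the turn of a covered vertex $v$ that is not jammed, $s$ adds $v$ to its region. If moreover $\ell(v)\ge1$, then $s$ stops at $v$. It becomes a \emph{guest} of the least of these $\ell(v)$ members, which is its \emph{host}.

The follower is \emph{served} if it stops or if its final region contains a vertex of $\mathcal T$.
\end{definition}

When a new vertex $v$ enters the region of a member or follower $w$ in phase $\tau$, it has a neighbor $u$ that belonged to $R_w\setminus N[P_\tau]$ at the start of the step. Record the hop $(u,v)$ with the least such $u$. Tracing these hops back gives a \emph{route} from $w$ to each vertex of its region, with strictly increasing phases. By construction,
\begin{equation}\label{eq:route}
\text{if a route of $w$ uses $(u,v)$ in phase $\tau$, then $v$ is not jammed and $w$ covers $N[u]$ in that phase.}
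\end{equation}

The stopping rule has been chosen so that a few followers could join $Y$ unnoticed.

\begin{lemma}\label{lem:insert}
Let $H$ be a set of at most $\theta$ followers of the rehearsal of $Y$. Before the first turn at which one of them stops, the rehearsal of $Y\cup H$ has the following properties.
\begin{enumerate}
\item The closed ports, the jammed vertices, and the histories of the members of $Y$ are the same as in the rehearsal of $Y$.
\item Every member of $H$ is live, has the region it has as a follower, and has met only members of $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on turns. In a port step, a member of $H$ applies the same test as it does as a follower, so it does not exit. The covered sets also agree at the start of each spreading step.

Consider the turn of a vertex $v$ covered by some member of $H$; other turns are unaffected. All members of $H$ are live, so $r(v)$ is unchanged and $\ell(v)$ increases by at most $\theta$. If $v$ is jammed for $Y$, it remains jammed. Otherwise $\ell(v)=0$ for $Y$, because no follower in $H$ stops at this turn. Then $v$ remains unjammed, and the members of $H$ covering it add it to their regions and meet only one another. Each has met at most $\theta-1$ others, so none retires.
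\end{proof}

\section{Coverage and load bounds}\label{sec:bounds}
We now make the rehearsal random. Put
\[
p=\frac1{4\theta},\qquad q=\frac1{16\theta^2},\qquad M=\frac{2\theta}{q}=32\theta^3.
\]
Fix $z$, $T<2n$, and $Z\subseteq V$. Let $X$ and $Y$ be independent random subsets of $Z$ that contain each element independently with probabilities $p$ and $q$, respectively. Let $\mathcal T$ be a gathering of $X$ with root $z$ and length $T$, chosen as a function of $X$. We rehearse $Y$ with $\mathcal T$ and count only followers that belong to $Z$.

\subsection{Many followers are served}
\begin{lemma}\label{lem:coverage}
Except with negligible probability, at most $|Z|/2+8\theta^3$ followers are unserved.
\end{lemma}
\begin{proof}
\emph{A short transcript.} For each $y\in Y$ that exits, write down the phase, the port, and the sender of that port in $\mathcal T$. For fixed $Y$, there are at most
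\[
(1+Tn^2)^{|Y|}\le e^{\theta|Y|}
\]
such transcripts. Together with $Y$, the transcript determines the whole rehearsal. Indeed, it gives the outcome of each port step, and a spreading step makes no further reference to $\mathcal T$.

Mark $z$ and all senders in the transcript. An \emph{open walk} is a walk, possibly without hops, that ends at a marked vertex and whose hops have strictly increasing phases in $[T]$. We require a hop $(u,v)$ of phase $\tau$ to have $u\notin N[P_\tau]$ and $v$ unjammed in that phase. Let $B$ be the set of members of $Z$ from which no open walk starts. The set $B$ depends only on $Y$ and the transcript.

\emph{The sample $X$ avoids $B$.} Follow the tree path from $x\in X$ to its first marked vertex, using slots as phases. Let $(u,v)$ be a hop of this path in slot $\tau$. Its head is not jammed, by Lemma~\ref{lem:clear}. If $u\in N[P_\tau]$, then $v\in P_\tau$ by~\eqref{eq:private}, and its sender $u$ would be marked. Hence the path is open.

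\emph{Unserved followers belong to $B$.} Suppose that a follower $s$ never stops and has an open walk. If the tail of a hop of phase $\tau$ lies in $R_s$ at the start of that phase, then $s$ covers the head and adds it to $R_s$. By induction, $R_s$ acquires a marked vertex. Every marked vertex lies in $\mathcal T$, so $s$ is served.

\emph{Counting.} Condition on $Y$. A fixed set of more than $\theta(|Y|+1)/p$ elements of $Z$ avoids $X$ with probability at most $e^{-\theta(|Y|+1)}$. A union bound over transcripts gives $|B|\le\theta(|Y|+1)/p$, except with probability $e^{-\theta}$. Also $\mathbb E[e^{|Y|}]\le e^{(e-1)q|Z|}$, so $|Y|\le2q|Z|+\theta$ except with probability $e^{-\theta}$. Together these give
\[
|B|\le\frac{2\theta q}{p}|Z|+\frac{\theta(\theta+1)}p\le\frac{|Z|}2+8\theta^3.\qedhere
\]
\end{proof}

\subsection{Few followers compete}
The followers' routes depend on $Y$ through all earlier phases, so a direct Chernoff bound does not control their loads. The following lemma allows this dependence.

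\begin{lemma}\label{lem:gap}
Suppose that each $A\subseteq Z$ is assigned a set $F(A)\subseteq Z\setminus A$. Suppose also that a partial function $\varphi$ from subsets of $Z$ to $Z$ satisfies
\[
\varphi(A\cup H)\in H\qquad\text{for all $A\subseteq Z$ and $H\subseteq F(A)$ with $1\le|H|\le\theta$.}
\]
Then $\Pr[\,|F(Y)|\ge M\,]\le2^{-\theta}$.
\end{lemma}
\begin{proof}
Consider the pairs $(A,H)$ with $H\subseteq F(A)$ and $|H|=\theta$. Starting from $A\cup H$, delete the element named by $\varphi$, and do so $\theta$ times in all. Each deletion removes a member of $H$, so the result is $A$. Thus the map $(A,H)\mapsto A\cup H$ is injective. Since $\Pr[Y=A\cup H]\ge q^\theta\Pr[Y=A]$, summing over the pairs gives
\[
q^\theta\,\mathbb E\binom{|F(Y)|}{\theta}\le1.
\]
Now apply Markov's inequality with $\binom M\theta\ge(M/\theta)^\theta=(2/q)^\theta$.
\end{proof}

\begin{lemma}\label{lem:loads}
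Except with negligible probability, all of the following hold.
\begin{enumerate}
\item[(a)] In each phase, at most $M$ followers exit through any one port.
\item[(b)] In each phase, at most $5\theta M$ followers cover any one unjammed vertex.
\item[(c)] Each member of $Y$ has at most $6\theta M$ guests in total.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $X$. This fixes $\mathcal T$ and leaves the distribution of $Y$ unchanged. We apply Lemma~\ref{lem:gap} to $O(nT\theta)$ pairs $(F,\varphi)$ and take a union bound. In each case, $F(A)$ and $\varphi(A)$ refer to the rehearsal of $A$, and $H$ is a nonempty subset of $F(A)$ with at most $\theta$ elements.

\emph{Ports.} Fix $\tau$ and $v\in Q_\tau$. Let $F(A)$ consist of the followers that exit through $v$ in phase $\tau$. Let $\varphi(A)$ be the member that does so, if any. There is at most one, because its exit closes $v$. The first follower in $H$ to stop is $\min H$. By Lemma~\ref{lem:insert}, it has the same region and sees the same closed ports in the rehearsal of $A\cup H$, so it exits through $v$. Thus $\varphi(A\cup H)=\min H$, which proves (a).

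\emph{Covered vertices.} Fix $\tau$, $v$, and $j\in[4\theta+1]$. Let $F(A)$ consist of the followers $s$ that cover $v$ in phase $\tau$ and for which exactly $j-1$ members covering $v$ are smaller than $s$. Let $\varphi(A)$ be the $j$th smallest member covering $v$ in that phase. No follower in $H$ has stopped when this spreading step starts. By Lemma~\ref{lem:insert}, the members of $A\cup H$ covering $v$ are the previous ones together with $H$. Again $\varphi(A\cup H)=\min H$.

If $v$ is not jammed, at most $4\theta$ members cover it. Every follower covering it then belongs to one of these $4\theta+1$ sets, which proves (b).

\emph{Guests.} Fix $y\in Z$ and $j\in[\theta]$, and take $F(A)=\varnothing$ if $y\notin A$. Otherwise give each member $x$ met by $y$ the key $(\tau,v,x)$, where $\tau$ and $v$ are the phase and vertex of their first meeting. Give each guest $s$ of $y$ the key $(\tau,v,s)$ of the turn at which it stops. Order keys lexicographically. Let $\varphi(A)$ be the member with the $j$th smallest key. Let $F(A)$ consist of the guests of $y$ whose keys are preceded by exactly $j-1$ member keys, excluding guests that stop at the turn at which $y$ retires.

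Let $(\tau,v,s)$ be the least key in $H$. Lemma~\ref{lem:insert} applies up to the turn $(\tau,v)$. In the rehearsal of $A$, the vertex $v$ is unjammed and $y$ does not retire there, so $\ell(v)\le\theta$. In the rehearsal of $A\cup H$ we therefore have $\ell(v)\le2\theta$, with $r(v)$ unchanged. Hence $v$ is still unjammed. At this turn $y$ meets the same members of $A$ as before and the members of $H$ that cover $v$. The latter all stop at this turn as followers, so $s$ is the least of them. Moreover, $y$ has met no member of $H$ earlier. It follows that $\varphi(A\cup H)=s$.

A guest that stops at a turn at which $y$ does not retire is preceded by at most $\theta-1$ member keys. Thus $y$ has at most $\theta M$ such guests. Its remaining guests all cover one unjammed vertex in one phase, so there are at most $5\theta M$ of them by (b). This proves (c).
\end{proof}

\section{The multicasting protocol}\label{sec:protocol}
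The load bounds allow the served followers to use their routes simultaneously. We first describe one such \emph{pass} and then arrange for the leader to know the samples that the passes require.

\begin{proposition}\label{prop:pass}
In the setting of Section~\ref{sec:bounds}, suppose that $Z\subseteq S$ lies within distance $T$ of $z$ and that every vertex knows whether it belongs to $Z$. Suppose that $z$ knows $Y$, the gathering $\mathcal T$, and a gathering of $Y$ with root $z$ and length $T$. Then, in $O(T\theta^6)$ slots, every member of $Z\setminus Y$ learns whether it is served, and the records of all served followers reach $z$, except with negligible probability.
\end{proposition}
\begin{proof}
The leader $z$ announces $Y$ and both gatherings by Lemma~\ref{lem:leader}. Each $s\in Z\setminus Y$ computes the rehearsal and its own course as a follower. If it is served, it attaches one of the following itineraries to its record.
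\begin{itemize}
\item If $s$ exits from $u$ in phase $\tau$, the record takes the route of $s$ to $u$ and then the hop $(u,\rho_\tau(u))$. This hop is omitted if $\rho_\tau(u)=u$.
\item If $s$ stops at $v$ as a guest of $y$, the record takes the route of $s$ to $v$ and then the route of $y$ to $v$ in reverse.
\item Otherwise the record takes the route of $s$ to a vertex of $\mathcal T$.
\end{itemize}
Relays read their tasks from the itineraries. Assume the conclusions of Lemma~\ref{lem:loads}, and deliver the hops by Lemma~\ref{lem:batch} in three groups of batches.

\emph{Forward hops.} For $\tau=1,\ldots,T$, form a batch from the phase-$\tau$ hops on the followers' own routes. By~\eqref{eq:route}, each head $v$ is unjammed, and every task with its tail in $N[v]$ belongs to a follower covering $v$. Each follower has at most one task in the batch. The batch is therefore $5\theta M$-sparse.

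\emph{Port hops.} Form one batch for each phase and class. By~\eqref{eq:ports}, conflicting tasks have the same port. Each of these $O(T\theta^2)$ batches is $M$-sparse.

\emph{Backward hops.} For $\tau=T,\ldots,1$, form a batch from the reversed phase-$\tau$ hops on the hosts' routes, with at most one task per guest. Consider these tasks in their original direction. By~\eqref{eq:route}, each head $v$ is unjammed, and every task with its tail in $N[v]$ belongs to a guest whose host covers $v$. There are at most $4\theta$ such hosts, each with at most $6\theta M$ guests. The batch is $24\theta^2M$-sparse, and it remains so after reversal.

Since $M=32\theta^3$, the three groups take $O(T\theta^6)$ slots. Every served record is now at a vertex of $\mathcal T$ or at a member of $Y$. Running the two gatherings brings all of them to $z$ in another $2T$ slots.
\end{proof}

\begin{theorem}\label{thm:main}
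Fix $c\ge1$. In radio networks with known topology and unrestricted aggregation, there is a randomized protocol that, for every $G$ and every $S$, completes M2M within
\[
O\bigl(\OPT(G,S)\log^8n\bigr)
\]
slots with probability at least $1-n^{-c}$. The same bound holds in expectation, and the protocol always completes eventually. It requires no knowledge of $S$, $k$, $d$ or $\OPT$ beyond each vertex's own participation.

More generally, any $\alpha$-approximate scheduler gives the bound $O(\alpha\OPT\log^8n)$. Apart from calls to the scheduler, local computation takes polynomial time.
\end{theorem}
\begin{proof}
We prove the general statement, from which the first follows by exhaustive search. The protocol runs a \emph{trial} for each power of two $T<2n$, in increasing order. Each trial has a fixed timetable of $O(T\theta^8)$ slots. A vertex that lacks the data for a step, or has inconsistent data, stays silent. At the end of a trial, vertices keep their records and discard all other state.

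We describe the trial under the assumption $T\ge\min\{\alpha\OPT,n-1\}$. Then $T\ge d$. By Lemma~\ref{lem:tree}, the scheduler returns a gathering of length at most $T$ for every subset of $S$ and every root in $S$. We pad it to length $T$.

\emph{Nested samples.} The participants elect a leader $z$. It puts $V_\theta=V$ and does the following for $i=\theta,\ldots,1$. For each $j\in[\theta]$ it draws independent random subsets $X_{i,j},Y_{i,j}\subseteq V_i$ with rates $p$ and $q$. It then sets
\[
V_{i-1}=\bigcup_{j=1}^{\theta}(X_{i,j}\cup Y_{i,j}).
\]
The leader announces all these sets. Since $\theta(p+q)\le1/2$, the set $V_0$ is empty except with probability $n2^{-\theta}$.

\emph{Stages.} The trial now has stages $i=1,\ldots,\theta$. We maintain the invariant that $z$ holds all records of $S\cap V_{i-1}$ at the start of stage $i$. In particular, it knows that set exactly.

Stage $i$ begins with $Z_1=S\cap V_i$ and performs $\theta$ passes. Pass $j$ applies Proposition~\ref{prop:pass} with
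\[
Z=Z_j,\qquad X=Z_j\cap X_{i,j},\qquad Y=Z_j\cap Y_{i,j},
\]
using the scheduler's gatherings of $X$ and $Y$. Let $Z_{j+1}$ be the set of unserved followers.

Every vertex can keep track of its own membership in $Z_j$. The leader can determine from the rehearsal whether any given vertex is served, so it can keep track of $Z_j\cap V_{i-1}$. This set contains $X$ and $Y$. Hence the leader knows both samples and already holds their records.

\emph{Independence.} The sets just defined are functions of $S$ and the leader's random subsets alone, whether or not earlier transmissions succeed. Given $V_i$ and the samples of stage $i$ with index below $j$, the set $Z_j$ is fixed, and $X,Y$ have the distribution of Section~\ref{sec:bounds}. A union bound therefore gives the conclusions of Lemmas~\ref{lem:coverage} and~\ref{lem:loads} for all $\theta^2$ passes, except with negligible probability. The deliveries use fresh coins, so a second union bound shows that they all succeed as well. On these events, the execution computes the intended sets by induction.

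\emph{Finishing a stage.} We have $|Z_{j+1}|\le|Z_j|/2+8\theta^3$, and so
\[
|Z_{\theta+1}|\le n2^{-\theta}+16\theta^3\le17\theta^3.
\]
The records of $Z_1\setminus Z_{\theta+1}$ are at $z$. The remaining participants send their records along shortest paths to $z$, one hop per batch. These $T$ batches are $17\theta^3$-sparse and take $O(T\theta^4)$ slots. This establishes the invariant for the next stage.

\emph{Total time.} After stage $\theta$, the leader holds all records and announces them. The $\theta^2$ passes dominate the trial, which therefore takes $O(T\theta^8)$ slots. The first trial satisfying our assumption has $T<2\alpha\OPT$, and the lengths of the earlier trials form a geometric series. Its failure probability is negligible, and hence at most $n^{-c}$.

After the last trial, gather and redistribute all records along a fixed spanning tree, with one transmitter per slot. This ensures completion by slot $O(n\theta^8)$ in every execution. Since $c\ge1$, the bound in expectation follows.
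\end{proof}

The destination set plays almost no role in the proof. In \emph{$k$-gathering} the records must reach a designated sink, and in \emph{multi-broadcast} they must reach every vertex.

\begin{corollary}
Theorem~\ref{thm:main} also holds for $k$-gathering and for multi-broadcast from an unknown source set, with $\OPT$ denoting the length of a shortest schedule for the respective task.
\end{corollary}
\begin{proof}
For $k$-gathering, make the sink the leader. The proof of Lemma~\ref{lem:tree} uses only delivery to $z$, and all sources lie within distance $\OPT$ of $z$. A multi-broadcast schedule also solves M2M, and its length is at least the eccentricity of the leader. The final announcement of the successful trial therefore reaches every vertex.
\end{proof}

\section{Limits of the guarantee}\label{sec:lower}
A familiar halving argument shows that the overhead in the high-probability bound must grow at least logarithmically. We include the proof because nonparticipants are allowed to transmit.

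\begin{proposition}\label{prop:star}
For all sufficiently large $n$ and every protocol on the $n$-vertex star, there is a set of two leaves on which the protocol fails to complete within $\floor{(\log n)/5}$ slots with probability greater than $1/n$. For every such set, $\OPT\le3$.
\end{proposition}
\begin{proof}
Three slots suffice for the two leaves and then the center to transmit. For the lower bound, fix all coins and a record for each leaf. We maintain a set $A$ of leaves such that the history of the center is the same for all two-element sets $S\subseteq A$ and contains no record. Initially $A$ contains all leaves.

The next action of a leaf is determined by this history and its own participation. Classify the leaves of $A$ by whether they would transmit as participants and whether they would transmit as nonparticipants. Replace $A$ by the largest of the four classes. The number of transmitters in $A$ is then $0$, $2$, $|A|-2$ or $|A|$, independently of $S\subseteq A$. It is never one if $|A|\ge4$. Leaves outside $A$ hold no record and act in the same way for all such $S$. This preserves the invariant.

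After $\floor{(\log n)/5}$ slots we have $|A|\ge(n-1)n^{-2/5}\ge4$. A uniformly random pair of leaves lies in $A$ with probability at least $n^{-4/5}/2>1/n$. Averaging over the coins gives the required pair.
\end{proof}

The situation changes when the missing information concerns the graph. Hiding a single matching among many candidates is enough.

\begin{theorem}\label{thm:topology}
For every power of two $k\ge8$, there are networks $G_1,\ldots,G_k$ on a common set of $n=3k^2+k-1$ vertices, and a set $S$ of $k$ participants, such that $\OPT(G_j,S)\le6\log k+4$ for all $j$. Suppose that vertices know $S$ and this family of networks, but have no initial information about $j$, including their neighbors and degrees. Then, for every randomized protocol, there is a $j$ such that M2M on $G_j$ is incomplete after $k/8$ slots with probability at least $1/2$.
\end{theorem}
\begin{proof}
\emph{Construction.} For $a,i\in[k]$, take a participant $s_a$, a relay $u_{a,i}$, and a receiver $v_{a,i}$. Call $i$ the index of the relay and the receiver. Join $s_a$ to all relays $u_{a,i}$. Join a relay and a receiver whenever their indices differ. Finally, make the $k^2$ receivers the leaves of a complete binary tree with $k^2-1$ new internal vertices. Call this graph $G_0$. The graph $G_j$ adds the matching $\{u_{a,j}v_{a,j}:a\in[k]\}$.

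\emph{A short schedule.} In $G_j$, first let all participants transmit, and then all relays of index $j$. Now $v_{a,j}$ holds the record of $s_a$. The records reach the root of the binary tree in two slots per level, or $4\log k$ in total. Their aggregate reaches $v_{1,1}$ in another $2\log k$ slots. A transmission by $v_{1,1}$, followed by one by all relays of index $2$, completes the task.

\emph{Slow progress in $G_0$.} A receiver of index $i$ hears a relay only if that relay is the sole transmitting relay with an index other than $i$. Hence at most two relays are heard by receivers in any slot. Until the record of $s_a$ first reaches a receiver, it is held only by $s_a$ and its own relays. Thus at most two records per slot reach a receiver for the first time, and no execution on $G_0$ completes in fewer than $k/2$ slots.

\emph{Finding the matching.} Fix the coins and run the protocol on $G_0$ for $k/8$ slots, treating any undefined action as listening. Say that a slot \emph{probes} index $i$ if some relay of index $i$ transmits while at most one relay of another index does, or if the same holds for receivers. A slot probes at most four indices, so at least $k/2$ indices are never probed.

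For such an index $j$, the executions on $G_0$ and $G_j$ coincide by induction on slots. Indeed, whenever an endpoint of a matching edge transmits, the other endpoint already has two transmitting neighbors in $G_0$. It receives nothing in either graph. Therefore the task is incomplete for at least half of the indices. Averaging over the coins proves the theorem.
\end{proof}

The ratio in Theorem~\ref{thm:topology} is $\Omega(k/\log k)=\Omega(\sqrt n/\log n)$. As a function of $k$, it matches the $(d+k)\polylog n$ bound of~\cite{CKR09} up to polylogarithmic factors, because $\OPT\ge d$. The same networks have maximum degree $\Theta(n)$. Thus every guarantee that grows at least linearly in $k$ or $\Delta$ is polynomial in $n$ on them, whereas Theorem~\ref{thm:main} gives $O(\log^9n)$ slots once the graph is known.

\section{Conclusion}
With unrestricted aggregation, knowledge of the participants and knowledge of the topology have very different values. In a known network, a randomized protocol that is told nothing about the other participants comes within a factor $O(\log^8n)$ of the best schedule for the actual set. Every approximation algorithm for centralized gathering transfers to this setting with the same overhead. When vertices know neither the topology nor their neighbors, the loss can be polynomial even though the participants are known.

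The best high-probability overhead lies between $\log n$ and $\log^8n$, and we have not tried to optimize the exponent. Both the coverage and load bounds rely on random samples, so our results leave open whether a deterministic protocol can have polylogarithmic overhead. They also leave open the intermediate model in which each vertex knows its own neighbors.

\end{document}
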